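# Steering Without Statistics in Bandits with Pathwise Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Algorithms for constrained bandits steer the average penalty, and keep statistics of the individual arms in order to know how to steer. We ask whether those statistics are needed. Can an agent learn if each choice depends only on the time, the average reward and the average penalty? The answer depends on whether the constraint binds. We construct one such policy, given only the constraint, the number of arms and the horizon $T$, that respects the constraint and has regret $O(\ln T)$ when it binds and $O(\sqrt T)$ when it is slack. Both orders are optimal for such policies. A binding constraint thus makes learning easier, because the unspent budget can serve as memory.**

## I. INTRODUCTION

This paper determines how well a bandit can be played by steering alone. The question arises from the work of Avner and Mannor [3] on cognitive radio networks.

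### A. Bandits with Pathwise Constraints

In the model of [3], every arm produces a Gaussian reward and a Gaussian penalty. The agent maximizes the reward subject to a bound on the running average of the penalty. The algorithm proposed there has two parts: a steering rule that watches the average penalty, and confidence indices in the style of [2], computed from the record of each arm.

Logarithmic regret has since been obtained for knapsack constraints [7], replenishable resources [8] and anytime budgets [9]. These algorithms also keep a record of each arm. Like [8], we steer around a logarithmic reserve of budget.

### B. Steering Algorithms

In a known environment no such record is required. Blackwell's strategy [4] is a function of the average payoff vector, and the steering policies of [11] react to a running average as well. For unknown environments, [12] combines steering with separate learning algorithms. To our knowledge, it has not been asked whether the running averages suffice for learning.

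### C. Learning with Limited Memory

Cover [6] showed that a clock and a finite memory suffice for the optimal long-run average in a two-armed bandit. Liau et al. [10] obtain logarithmic regret with a constant number of memory words. In both cases the agent decides what to store.

Our agent has no writable memory and does not know which arm it played last. It can influence its two averages only by playing arms, and noise erases their fine structure. The general idea of passing information through a controlled state appears in [15] and [14]. Cycling through controls when their directions are unknown is familiar from adaptive stabilization [13].

### D. Contribution

When the constraint binds, we obtain logarithmic regret with no arm statistics. The two optimal arms move the accumulated penalty in opposite directions, so the agent can write in this coordinate without playing a suboptimal arm.

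When the constraint is slack this is impossible. Regret of order $\sqrt T$ is unavoidable even if the arms are known up to a transposition, although an agent with memory then has bounded regret [5]. Hence the case of a dominating arm, the trivial one in [3], is the hard case for steering. Our matching upper bound uses a one-line rule for the unconstrained bandit. Its regret is $O(\sqrt{KT\ln K})$, within a factor $\sqrt{\ln K}$ of the minimax rate for unrestricted policies [1].

Section II formulates the problem. Section III presents and analyzes the policy, Section IV gives the lower bounds, and Section V concludes.

## II. FORMULATION AND OPTIMAL SOLUTION

There are $K\ge2$ arms, numbered $0,\dots,K-1$, and a known horizon $T$. Arm $k$ yields an independent Gaussian reward and penalty with means $\mu_k$ and $C_0+m_k$, where $C_0$ is the allowed average penalty. The variances lie in $(0,1]$. We assume that $\mu_k\in[0,1]$, that $0<|m_k|\le1$, and that some $m_k$ is negative. Arm $k$ is *cheap* if $m_k<0$ and *expensive* otherwise.

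Let $\hat r_t$ and $\hat c_t$ be the average reward and penalty after $t$ steps, and put
$$W_t=t\hat r_t,\qquad S_t=t(\hat c_t-C_0).$$
The regret is $R_T=Tr^*-\mathbb EW_T$, where $r^*$ is the maximum of $\sum_kp_k\mu_k$ over mixtures $p$ with $\sum_kp_km_k\le0$. Throughout, $A$ denotes an absolute constant whose value may change. The symbols $O$ and $o$ in the proofs refer to a fixed instance as $T\to\infty$.

*Definition 1:* A *pure steering policy* draws the arm of step $t+1$ from a distribution that depends only on $(t,\hat r_t,\hat c_t)$, equivalently on $(t,W_t,S_t)$.

The next definition is a finite-horizon counterpart of constraint satisfaction in [3]. Its second condition prevents a policy from earning reward through rare, large violations.

*Definition 2:* A family of policies, one for each $T$, is *safe* on an instance if, for some $c>0$ and all large $T$,
$$\mathbb P\{\hat c_t\le C_0\text{ for all }\ln^2T\le t\le T\}\ge1-T^{-c},$$
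and if $\mathbb E S_T^+\to0$.

*Definition 3:* An instance is *binding* if the optimal mixture is unique and uses two arms. It is *slack* if the largest mean reward $\mu^*$ belongs to a unique arm $k^*$ and this arm is cheap.

Almost every instance is of one of these types. Call a pair $(a,b)$ *proper* if $m_a>0>m_b$. Its *margin* is $\eta=\min\{m_a,-m_b\}$. Its *line* $\mu=\rho+\lambda m$ passes through the means of its two arms, and its *gaps* are $\Delta_k=\rho+\lambda m_k-\mu_k$. A proper pair is *best* if it maximizes $\rho$.

*Proposition 1:* A proper pair is best if and only if all its gaps are nonnegative. In a binding instance the optimal arms form the only best pair, with $\rho=r^*$, $\lambda>0$, and $\Delta_k>0$ for all other arms. In a slack instance every best pair has $\lambda<0$.

*Proof:* A mixture $p$ earns $\rho+\lambda\sum p_km_k-\sum p_k\Delta_k$. Nonnegative gaps therefore make the pair best. If $\Delta_k<0$, pairing $k$ with the member of $\{a,b\}$ of opposite sign gives a better pair.

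A unique optimum with two arms meets the constraint with equality, since otherwise weight could be shifted either way. Its arms thus form the only best pair. If $\lambda\le0$ then $b$ alone would be optimal, and a third zero gap would give another best pair.

In a slack instance, a best pair satisfies $\rho<\mu^*\le\rho+\lambda m_{k^*}$, so $\lambda<0$. ■

Let $M^r_t$ and $M^c_t$ be the accumulated reward and penalty noises. Writing $[X]$ for the increment of $X$ over a time interval, and $k_\tau$ for the arm played at step $\tau$, every proper pair satisfies
$$[W]=\rho[t]+\lambda[S]-\textstyle\sum_\tau\Delta_{k_\tau}+[M^r]-\lambda[M^c].\tag{1}$$

Let $M^\pm_t$ accumulate the penalty noise multiplied by $\operatorname{sgn}m_{k_\tau}$. For a time interval $I$ of $n$ steps, let $\mathcal G(\ell,I)$ be the event that each of these three martingales satisfies $|M_t-M_s|\le\sqrt{\ell(t-s)}$ for all $s<t$ in $I$. Under any policy, the Chernoff and union bounds give
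$$\mathbb P\{\mathcal G(\ell,I)^c\}\le6n^2e^{-\ell/2}.\tag{2}$$

## III. PROPOSED ALGORITHM

The policy represents what it has learned by the location of $S_t$. It first guesses the optimal pair, quickly and with modest confidence. It then checks the guess with high confidence, using mostly the guessed arms. Put
$$L=\lceil10\ln T\rceil,\quad \ell_0=\lceil\sqrt L\rceil,\quad\epsilon=1/\lceil\ln L\rceil,\quad w=L/\epsilon,$$
and write $\mathcal G=\mathcal G(L,[0,T])$, so that $\mathbb P\{\mathcal G^c\}\le6T^{-3}$.

### A. Markers

A *marker* is a point of the $S$-axis with a label that includes a pair of arms $(a,b)$. To *steer* to a finite set of markers means to find the marker $x$ nearest to $S_t$, and to play its $a$ if $S_t<x$ and its $b$ otherwise. Ties are broken by a fixed rule.

All markers, labels and schedules are laid out before play begins, with one marker for every possible sequence of test results. The observations determine only which marker $S_t$ is near. There are three operations, each performed at a *level* $\ell\in\{\ell_0,L\}$.

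**Move.** New positions are given, in the same order as the old ones and at least $\ell/\epsilon$ apart. The markers travel there linearly in $\lceil(\ell+D)/\epsilon\rceil$ steps, where $D$ is the largest distance traveled. The policy steers to them throughout.

**Catch.** Divide the axis into cells $[i\ell/\epsilon,(i+1)\ell/\epsilon)$. Play arm $i\bmod K$ in cell $i$, except in $H\ge0$ consecutive cells whose arms are prescribed. Do so for $(H+2K)\ell/\epsilon^2$ steps, ending at time $t$. The new markers are the cell boundaries in $[-3t,3t]$, each with the pair (arm below, arm above).

**Probe.** Let $n=\ell/\epsilon^6$, and Move the markers to $20n,40n,\dots$. For the next $2n$ steps, follow the instructions of the nearest of these markers, $x$. Its label specifies a *test*, which is a rule depending on $(t,W_t,S_t)$ that lasts at most $n$ steps. It also specifies a positive integer $q\le1/\epsilon$, by default $1/\epsilon$. Run the test, and for the remaining steps steer to the *children* $x+jq\ell$, where $j$ is an integer and $|jq\ell|\le4n$. Each child inherits the label of $x$ and appends the *reading* $jq\ell$. The children become the new markers. A marker with nothing to test uses a test of length zero.

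### B. Tests

The *penalty test* of arm $k$ plays it for $n$ steps. The reading divided by $n$ is called $\hat m_k$.

The two *line tests* of $(a,b)$, indexed by $v\in\{0,1\}$, last $n$ steps each. With $Y_t=S_t-\epsilon(W_t-vt)$, they play $a$ if $\lfloor\epsilon Y_t/\ell\rfloor$ is even and $b$ otherwise. This keeps $Y$ nearly constant, so that the reward shows up in the motion of $S$. If $u_0,u_1$ are the readings divided by $n$, set
$$\hat\rho=\frac{u_0}{u_0-u_1},\qquad\hat\lambda=\frac1\epsilon-\frac1{u_0-u_1}.$$
Estimates that are undefined are set to zero.

A **Survey** runs the penalty tests of all arms, and then the line tests of all pairs with $\hat m_a>0>\hat m_b$. The marker adopts the tested pair with the largest $\hat\rho$, if there is one, together with its estimates. The policy then steers for $\ell/\epsilon$ steps.

An **Audit** is performed at level $L$. It runs the penalty tests and line tests of the marker's own pair $(a,b)$ only. It fails if $\hat\eta=\min\{\hat m_a,-\hat m_b\}\le0$. Otherwise put
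$$q=\lceil20/\hat\eta\rceil,\quad\kappa=\frac1{1+|\hat\lambda|},\quad Z_t=\kappa(W_t-\hat\lambda S_t-\hat\rho t).$$
Each other arm $k$ is then probed with this $q$, for $j=0,1,\dots$, until it is cleared or $4^jq^2>1/\epsilon$. Test $j$ lasts $4^jq^2L$ steps. Every $q$-th step plays $k$. The other steps play $a$ if $\lfloor(S_t-Z_t)/(qL)\rfloor$ is even and $b$ otherwise. Arm $k$ is *cleared* by a reading below $-8\cdot2^jqL$. The Audit succeeds if all these arms are cleared.

Every potential test has its own Probe in a fixed schedule, so all markers remain synchronized.

### C. The Policy

Once the tests are over, call a marker *positive* if $\hat\lambda\ge0$ and *negative* otherwise. In a slack instance $S_t$ must eventually descend, so negative markers have to get past positive ones. The average reward lets two markers cross without being confused.

**Exchange** of neighboring markers 1 and 2, starting at time $t$. Choose $u\in\{0,-\epsilon\}$ to maximize $|p_1-p_2|$, where $p_i=\hat\rho_i+\hat\lambda_iu$. Steer while translating all markers at velocity $u$, until time $t/\epsilon^2$. Then slide each of the two markers to the other's position in $w/\epsilon$ steps. During the slide, steering ignores whichever of the two has its $p_i$ farther from the current average reward.

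---

**Algorithm 1** A pure steering policy

1. *Guess.* At level $\ell_0$, Catch with $H=0$, Survey, and Move the markers to $2w,4w,\dots$.
2. *Verify.* At level $L$, Catch, assigning the arms $a$ and $b$ of each marker of Phase 1 to the cells just below and just above it. Audit. Markers whose Audit failed perform a Survey. Move the markers, in order, to $\dots,-2w,-w$.
3. *Sort.* While a negative marker lies immediately above a positive one, Exchange them.
4. *Separate.* Let $t_0$ be the power of two in $[T^{0.1},2T^{0.1})$. Steer until time $t_0$. Meanwhile the negative markers descend at speed $\epsilon$, and the positive ones Move back to $\dots,-2w,-w$ and stay there.
5. *Exploit.* From time $t_0$ on, use Algorithm 2 with $\bar\alpha=\epsilon^2$ whenever $S_t<-L^2$. Otherwise steer to the positive markers, or play arm 0 if there are none.
6. *Finish.* In the last $L^2$ steps, make two changes to Phase 5. The positive markers wait $w$ steps, Move at level $\ell_0$ to the points $-2L-j\ell_0/\epsilon$, $j\ge1$, and stay there. Also, $[-L,0)$ is divided into $K$ equal cells, and each arm is played in one of them.

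---

**Algorithm 2** A ratchet for the average reward

Let $\bar T$ be the least power of two with $\bar T\ge T$. For $i\ge1$ put
$$s_i=2^{-i}\bar T,\qquad\alpha_i=\min\Big\{\bar\alpha,\ 60\,(3/2)^i\sqrt{K\ln K/T}\Big\}.$$
In *epoch* $i$, that is, for $s_i\le t<2s_i$, play arm
$$\Big\lfloor18K\Big(\frac{\hat r_t}{\alpha_i}+\frac{s_i}t\Big)\Big\rfloor\bmod K .$$
At $t=0$ play any arm.

---

Both algorithms are deterministic pure steering policies. For horizons too short to contain its schedule, Algorithm 1 may be defined arbitrarily. Note that the epochs of Algorithm 2 are numbered backward from the horizon.

### D. Analysis of the Ratchet

*Theorem 2:* In the bandit without a constraint, Algorithm 2 with $\bar\alpha=\infty$ satisfies $T\mu^*-\mathbb EW_T\le A\sqrt{KT\ln K}$ for all $T$ and all instances, where $\mu^*=\max_k\mu_k$.

The rule divides the values of $\hat r_t$ into slowly rising stripes. The average falls through the stripes of poor arms, and a stripe of the best arm carries it upward. The next lemma makes this precise. Put $e_t=\mu^*-\hat r_t$ and $Q_i=\alpha_i^2s_i/(324K)$.

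*Lemma 3:* Consider an epoch, with its index omitted, in which $\alpha\le3$ and $Q\ge8\ln K$. There is a random integer $J\ge0$ such that, for $s\le t\le\min\{2s,T\}$,
$$e_t\le\max\{e_s,\tfrac54\alpha\}+\tfrac1{12}\alpha+\tfrac1{18}J\alpha-\alpha(1-s/t).\tag{3}$$
Moreover $\mathbb EJ\le Ae^{-Q/4}$, and $J\le L/Q$ on $\mathcal G$.

*Proof:* Let $\delta=\alpha/(18K)$, $d=\delta s$ and $x_t=\hat r_t-\alpha(1-s/t)$. The arm played is $\lfloor x_t/\delta\rfloor\bmod K$, and $d=18Q/\alpha\ge2$. For $n\ge1$ put $g=n\alpha/18$, so that $gd=nQ$ and $g^2s=n^2KQ$. Let $F_n$ be the event that
$$M^r_\sigma-M^r_t\ge g(t-\sigma)+d/2\quad\text{for some }s\le\sigma<t\le\min\{2s,T\}.$$
Let $J$ be the number of these events that occur.

Put $y=\min\{\hat r_s,\mu^*-\frac54\alpha\}$. Let $j_1$ be the largest integer that is congruent modulo $K$ to a fixed best arm and satisfies $(j_1+1)\delta\le y$. Then $j_1\delta\ge y-(K+1)\delta\ge y-\alpha/12$. Put $j_n=j_1-(n-1)K$ and
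$$Y_t=t(x_t-j_n\delta)=W_t-\alpha(t-s)-j_n\delta t.$$
We have $Y_s\ge d$. When $0\le Y_t<d$ the best arm is played, and the drift of $Y$ is $\mu^*-\alpha-j_n\delta\ge g$. Under any arm the drift is at least $g-1$.

If $Y$ first becomes negative at $t$, then taking $\sigma$ to be the last earlier time with $Y_\sigma\ge d$ shows that $F_n$ occurs. Some $F_n$ with $n\le J+1$ does not occur. Hence $x_t\ge y-\alpha/12-J\alpha/18$ throughout the epoch, which is (3).

To bound $\mathbb P\{F_n\}$, split the epoch into at most $g^2s+1$ blocks of length $\lceil g^{-2}\rceil$. If $F_n$ occurs and $z$ is the start of the block containing $\sigma$, then $\sigma-z\le g^{-2}$. The triangle inequality then gives
$$|M^r_\tau-M^r_z|\ge g(\tau-z)+d/4-1/g\quad\text{for some }\tau\in\{\sigma,t\}.$$
The maximal inequality for the supermartingales $\exp\{\pm2g(M^r_\tau-M^r_z)-2g^2(\tau-z)\}$ yields
$$\mathbb P\{F_n\}\le2e^2(n^2KQ+1)e^{-nQ/2}.$$
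Summing over $n$ and using $K\le e^{Q/8}$ bounds $\mathbb EJ$. Finally, $\sqrt{L\tau}\le g\tau+L/(4g)$, so on $\mathcal G$ the event $F_n$ requires $nQ\le L/2$. ■

Let $z_i=(e_{s_i}-\frac54\alpha_i)^+$. Since $\alpha_{i-1}\ge\frac23\alpha_i$, inequality (3) at $t=2s_i$ gives $z_{i-1}\le z_i+J_i\alpha_i/18$. Thus, if the lemma applies from epoch $i_0$ onward, then for $i\le i_0$ and $s_i\le t\le\min\{2s_i,T\}$,
$$e_t\le z_{i_0}+\tfrac43\alpha_i+\textstyle\sum_{j\le i_0}J_j\alpha_j.\tag{4}$$
In epochs with $\alpha_i<\bar\alpha$ we have $Q_i\ge11(9/8)^i\ln K$. Summing over these epochs,
$$\textstyle\sum_i\alpha_ie^{-Q_i/4}\le A\sqrt{K\ln K/T}.\tag{5}$$

*Proof of Theorem 2:* If $\alpha_1>3$, the trivial bound $T$ suffices. Otherwise let $i_0$ be the largest index with $\alpha_{i_0}\le3$, and put $s=s_{i_0}$. Then $\alpha_{i_0}>2$ and $s\ge Q_{i_0}>1$. Since $z_{i_0}\le(-M^r_s/s-1)^+$, we have $\mathbb Ez_{i_0}\le e^{-s/2}\le\alpha_{i_0}e^{-Q_{i_0}/4}$. Take expectations in (4) at $t=T$ and apply (5). ■

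### E. Analysis of the Full Policy

*Theorem 4:* Algorithm 1 is safe on every binding instance and on every slack instance. On a binding instance with optimal pair $(a,b)$,
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le A\Big(\lambda+\frac{(1+\lambda)^2}{\eta}\sum_{k\ne a,b}\frac1{\Delta_k}\Big).$$
On a slack instance, $R_T\le A\sqrt{KT\ln K}$ for all large $T$.

The logarithmic coefficient has the usual inverse dependence on the gaps, and involves the margin of the optimal pair only. The proof uses two lemmas, which show that noise does not carry $S_t$ from one marker to another.

*Lemma 5:* Let a real sequence satisfy $|Y_{t+1}-Y_t|\le h$. Let $\gamma\ge0$ and $y'>\max\{Y_0,y+h\}+h$. Suppose that $Y_t-Y_s\le h-\gamma(t-s)$ whenever $Y_s,\dots,Y_{t-1}\in(y,y')$. Then, for all $t$,
$$Y_t\le\max\{Y_0-\gamma t,\ y+h\}+h.$$

*Proof:* Use induction on $t$. If $Y_{t-1}\le y$, then $Y_t\le y+h$. Otherwise let $s$ be the start of the run above $y$ that ends at $t-1$. By induction this run lies below $y'$. Either $s=0$ or $Y_s\le y+h$, and the hypothesis gives the bound in both cases. ■

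We will use the following consequence, the *stripe bound*. Suppose the line is divided into alternating stripes of width $P>2h$. Suppose that steps begun consecutively in a stripe of one kind raise $Y$ by at most $h$ in total, and that in the other kind they lower it by at most $h$. Then $|Y_t-Y_0|\le3P$. To see this, apply the lemma with $\gamma=0$ to the first full stripe of the appropriate kind on each side of $Y_0$.

Say that a marker $x$ *holds* the state at level $\ell$ if its pair is proper, $|S_t-x|\le2h$, and all other markers are at least $8h$ away. Here $h=\ell/\eta$, where $\eta$ is the margin of its pair.

*Lemma 6:* Suppose that an expensive arm exists, $T$ is large, and $\mathcal G(\ell,I)$ holds on an interval containing the operation.

(a) Suppose a holding marker travels at speed at most $\epsilon$ and stays at least $8h$ from the other markers in use. Then steering plays only its pair and keeps $S_t$ within $3h$ of it. After $\ell/\epsilon$ or more steps it holds the state again. In particular, Move preserves holding.

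(b) Suppose the markers are at rest and at least $D\ge\ell/\epsilon$ apart, and $S_t$ is within $o(D)$ of one whose pair is proper. Then $D$ steps of steering play only this pair and leave this marker holding the state.

(c) If $I$ begins at time 0, then Catch ends with the state held, wherever it started.

(d) If a Probe starts with the state held and $q\ge8/\eta$, it ends with the state held by a child of the same marker. The reading differs from the increment of $S$ during the test by at most $2q\ell$. Outside the test, only the marker's pair is played.

*Proof:* Let $Y$ be $S$ minus the position of the marker. Single steps are at most $2+\sqrt\ell\le h$. During $\tau$ plays of $b$, $Y$ increases by at most
$$-(\eta-\epsilon)\tau+\sqrt{\ell\tau}\le h-\eta\tau/2,$$
and the symmetric bound holds for $a$. Lemma 5, applied to $Y$ and $-Y$ with $y=0$, gives (a) with $y'=4h$ and (b) with $y'=D/2$.

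For (c) and (d), call a point a *trap* if an expensive arm is played just below it and a cheap arm just above it. Between consecutive traps $x<x'$ there is a point $y$ with cheap arms on $(x,y)$ and expensive arms on $(y,x')$. While $S_t\in(x,x')$, convexity gives
$$|S_{t+1}-y|-|S_t-y|\ge\operatorname{sgn}(m_{k_{t+1}})(S_{t+1}-S_t).$$
Over $\tau$ steps the right side sums to at least $\tau\min_k|m_k|-\sqrt{\ell\tau}$. Hence $S$ leaves $(x,x')$ within $O(x'-x+\ell)$ steps, and is then within $1+\sqrt\ell$ of a trap. By Lemma 5 it stays within $2h$ of that trap, with $h$ computed from the trap's own pair.

In Catch, consecutive traps are at most $(H+2K)\ell/\epsilon$ apart, so there is enough time for this. The trap reached is a marker because $|S_t|\le2t$.

In Probe, the test moves $S$ by at most $2n$. The nearest parent therefore never changes, and the test ends between two consecutive children. These are traps $q\ell$ apart, and at least $n$ steps remain. The reading error is at most $2h+q\ell\le2q\ell$. ■

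*Proof of Theorem 4:* We first check the schedule. Stages 2–4 show that, on $\mathcal G$ and when an expensive arm exists, the state reaches a marker with a best pair and follows it. Stages 5 and 6 treat the two types of instance. We take $T$ large throughout.

**Stage 1 - the schedule:** There are $O(\ln(1/\epsilon))$ Probes, and each multiplies the number of markers by at most $9\epsilon^{-6}$. Their total effect is a factor $\exp\{O(\ln^2\ln L)\}=L^{o(1)}$. It follows, operation by operation, that the number $N$ of markers is always $L^{o(1)}$.

Phase 1 takes $\ell_0L^{o(1)}=o(L)$ steps before its final Move. Phase 2 ends at time $L^{1+o(1)}<\ln^2T$. Phase 3 has at most $N^2$ Exchanges, and each multiplies the elapsed time by at most $2\epsilon^{-2}$. It therefore ends at time $\exp(L^{o(1)})=T^{o(1)}$, as does the Move in Phase 4. The wait and Move in Phase 6 take $L^{1+o(1)}<L^2$ steps.

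**Stage 2 - the Survey:** Work at level $\ell$, with the state held and the noise event of that level in force. Since $\sqrt{\ell n}=\epsilon^3n$, Lemma 6(d) gives $\hat m_k=m_k+O(\epsilon^3)$. The pairs submitted to line tests are thus exactly the proper pairs.

In a line test, the drift of $Y$ is at least $\eta-\epsilon$ under $a$ and at most $-\eta+\epsilon$ under $b$. The stripe bound applies with $h=O(\ell)$ and $P=\ell/\epsilon$, giving
$$[S]=\epsilon([W]-vn)+O(\epsilon^5n).$$
By (1), $[W]=\rho n+\lambda[S]+O(\epsilon^3n)$. Therefore
$$u_v=\frac{\epsilon(\rho-v)}{1-\epsilon\lambda}+O(\epsilon^4),\quad\hat\rho=\rho+O(\epsilon^3),\quad\hat\lambda=\lambda+O(\epsilon^2).\tag{6}$$
So the Survey adopts a best pair. By Lemma 6(b), the state remains held after the change of pair.

**Stage 3 - the Audit:** On $\mathcal G$, the Catch of Phase 2 leaves the state held, whatever happened in Phase 1. For the pair of the holding marker, (6) applies and $16/\eta\le q\le22/\eta$.

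Under arm $i$ the drift of $Z$ is $-\kappa\Delta_i+O(\epsilon^2)$, and $|\kappa\Delta_i|\le1+o(1)$. The noise of $Z$ over $\tau$ steps is at most $\sqrt{L\tau}$. Put $Y=S-Z$. Its drift is at most $-3\eta/4$ under $b$, and at most 3 in absolute value under any arm. Hence $\tau$ steps begun in a stripe of $b$ increase $Y$ by at most
$$-\tfrac34\eta\tau+4(\tau/q+1)+2\sqrt{L\tau}\le3L/\eta.$$
The stripes of $a$ are symmetric, so the stripe bound gives $|[Y]|\le3qL$.

Put $U=2^jqL$. Test $j$ plays arm $k$ exactly $2^jU$ times and lasts at most $\epsilon^{-1/2}U$ steps. The noise of $Z$ during it is at most $U$. Thus $|[Z]+2^j\kappa\Delta_kU|\le2U$, and Lemma 6(d) gives
$$|\text{reading}+2^j\kappa\Delta_kU|\le7U.$$
A cleared arm therefore has $\Delta_k>0$. By Proposition 1, a successful Audit certifies a best pair. After a failed Audit, the Survey finds one. In either case Phase 2 ends with the state held by a marker that has a best pair and satisfies (6).

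Conversely, an arm with $\Delta_k>0$ is cleared once $2^j\kappa\Delta_k>15$, and this $j$ is available for large $T$. The last test of this arm has $2^j\le30/(\kappa\Delta_k)$. The number of times the Audit plays it is therefore at most
$$\frac{1200\,qL}{(\kappa\Delta_k)^2}\le\frac{A(1+|\lambda|)^2L}{\eta\Delta_k^2}.\tag{7}$$

**Stage 4 - the Exchange:** Translation preserves holding by Lemma 6(a). So does the slide if the holding marker is not one of the two being exchanged, since both remain at least $w$ from it.

Suppose instead that it is marker 1. The estimates $\hat\lambda_1,\hat\lambda_2$ lie on opposite sides of zero, and $\lambda\ne0$ by Proposition 1. The choice of $u$ gives
$$|p_1-p_2|\ge\epsilon|\hat\lambda_1-\hat\lambda_2|/2\ge\epsilon|\lambda|/4.$$
The Exchange starts at a time $t\ge L/\epsilon^2$, with $|S_t|\le2t$. Consider a time $s$ in the slide, and assume inductively that marker 2 has been ignored so far. Only the pair of marker 1 has been played since time $t\le\epsilon^2s$, and $S_s/s=u+O(\epsilon^2)$. Also $\sqrt{L/s}\le\epsilon^2$. By (1) and (6),
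$$\hat r_s=\rho+\lambda u+O(\epsilon^2)=p_1+O(\epsilon^2).$$
So marker 2 is ignored again, and Lemma 6(a) applies throughout the slide.

After sorting, the two groups of markers move apart in Phase 4. Thus on $\mathcal G$, from the end of Phase 2 until $t_0$, only a best pair is played and $S_t\le-w/2$.

**Stage 5 - binding instances:** On $\mathcal G$ the holding marker is positive and carries the optimal pair. It lies above $-L^{1+o(1)}$ in Phase 5, so it keeps the state until Phase 6.

Let $I_1$ and $I_2$ be the first and last $L^2$ steps, and put $c'=|m_b|/(3K)$. Phase 6 starts with $S_t<-L$. On $\mathcal G(c'L,I_2)$, apply Lemma 5 with $h=L/(3K)$ and $\gamma=0$ to the cell of arm $b$ in $[-L,0)$. It shows that $S_t$ remains negative. With (2), this proves the first condition of safety.

Let $\mathcal G'=\mathcal G(\ell_0,I_1)\cap\mathcal G(\ell_0,I_2)$. By (2), its complement has probability $o(L^{-10})$. There are three cases.

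- On $\mathcal G\cap\mathcal G'$, the Survey of Phase 1 finds the optimal pair in $o(L)$ steps. The state follows that marker through the next Move, and stays at it during the Catch of Phase 2 by Lemma 6(a). The Audit then succeeds. Apart from the first $o(L)$ steps, all plays of other arms are counted by (7). By Lemma 6(b) and (a), Phase 6 plays only $a$ and $b$, and ends with $-3L\le S_T\le0$.
- On $\mathcal G\setminus\mathcal G'$, other arms are played only in $I_1\cup I_2$, and $|S_T|=O(L^2)$.
- On $\mathcal G^c$, use $\mathbb P\{\mathcal G^c\}\le6T^{-3}$, $\mathbb ES_T^2\le4T^2$ and the Cauchy–Schwarz inequality.

The last two cases contribute $o(1)$ to $\mathbb E|S_T|$ and to the expected number of plays of other arms. In particular $\mathbb ES_T^+\to0$. By (1),
$$R_T=\mathbb E\textstyle\sum_\tau\Delta_{k_\tau}-\lambda\mathbb ES_T,\tag{8}$$
and the claimed bound follows from (7).

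**Stage 6 - slack instances:** Consider the auxiliary policy that uses the ratchet at every $t\ge t_0$, driven by the same noise. Let $\mathcal G$ now refer to this policy.

Every epoch with $t_0\le s_i\le T^{0.14}$ has $\alpha_i=\epsilon^2$, because $(3/2)^i\ge\sqrt T$ there. Every epoch from $t_0$ on with $\alpha_i=\epsilon^2$ has $Q_i\ge T^{0.09}$, so $J_i=0$ on $\mathcal G$. In those epochs (3) gives
$$e_{2s}\le\max\{e_s,\tfrac54\epsilon^2\}-\tfrac5{12}\epsilon^2.$$
On $\mathcal G$ we have $e_{t_0}\le2$. The number of epochs between $t_0$ and $T^{0.14}$ has order $\ln T$, which is much larger than $\epsilon^{-2}$. So the last of them has $z_i=0$. Now (4) and (5) give
$$\mathbb E[e_T\mathbf 1_{\mathcal G}]\le A\sqrt{K\ln K/T}.\tag{9}$$

On $\mathcal G$, an epoch with $J_i>0$ has $Q_i\le L$, and hence $i=O(\ln L)$. It follows that $\sum_iJ_i\alpha_i\le L^{O(1)}/\sqrt T$. Applying (4) from time $t_0$, we obtain
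$$\hat r_t\ge\min\{\hat r_{t_0},\mu^*\}-2\epsilon^2\qquad(t\ge t_0).\tag{10}$$

Suppose an expensive arm exists. The holding marker is then negative and descends from time $T^{o(1)}$ to $t_0$. By (1), $\hat r_{t_0}=\rho+|\lambda|\epsilon+o(\epsilon^2)<\mu^*$. Since all gaps are nonnegative, (1) also gives $\hat r_t\le\rho+\lambda S_t/t+o(\epsilon^2)$ for $t\ge t_0$. Together with (10) and $\lambda<0$, this yields $S_t\le-\epsilon t/2$ for $t\ge t_0$.

If all arms are cheap, then $S_t\le-t\min_k|m_k|+\sqrt{Lt}\le-\epsilon t/2$ for every $t\ge\ln^2T$.

In both cases $S_t<-L^2$ from $t_0$ on, so Algorithm 1 coincides with the auxiliary policy on $\mathcal G$. On this event the constraint holds at all $t\ge\ln^2T$. The complement contributes $o(1)$ to $R_T$ and $\mathbb ES_T^+$, by Cauchy–Schwarz. Safety follows, and (9) gives the regret bound. ■

## IV. LOWER BOUNDS

We now show that neither order in Theorem 4 can be improved. The first bound holds even for randomized policies that ignore the constraint.

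*Theorem 7:* Take any slack instance, and form a second one by interchanging $k^*$ with another arm. Let $\Delta=\min_{k\ne k^*}(\mu^*-\mu_k)$. There is a finite $B$, depending only on the instance, such that for every $T$ the regrets of any pure steering policy on the two instances satisfy
$$R_T+R'_T\ge\frac{\Delta T}{1+2B\sqrt T}.$$
For unit variances one may take $2B=\max_k\|(\mu_k,m_k)-(\mu^*,m_{k^*})\|$.

A policy that makes few mistakes produces almost the same state distribution in the two instances, and so cannot tell them apart. We quantify this with Lindeberg's replacement method.

*Proof:* Let $P_k$ be the law of an increment of $(W,S)$ under arm $k$ in the first instance. Let $G_n$ be the $n$-fold convolution of $P_{k^*}$, and set
$$B=\max_k\sup_{n\ge1}\sqrt n\ \mathrm{TV}(P_k*G_{n-1},G_n).$$
The relative entropy between these two Gaussian laws is $O(1/n)$. Pinsker's inequality shows that $B$ is finite, and bounds it by the stated value for unit variances.

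Let $p_t$ be the law of $(W_t,S_t)$. Let $\pi_{t,k}(\cdot)$ be the probability of choosing arm $k$ as a function of the state, and let $\phi_t$ be the probability that step $t+1$ does not play the best arm. Then
$$p_{t+1}=p_t*P_{k^*}+\sum_{k\ne k^*}(\pi_{t,k}p_t)*(P_k-P_{k^*}).$$
Iterating this identity gives
$$\mathrm{TV}(p_t,G_t)\le B\sum_{s<t}\frac{\phi_s}{\sqrt{t-s}}.$$
With $\Phi=\sum_{t<T}\phi_t$, we get $\sum_{t<T}\mathrm{TV}(p_t,G_t)\le2B\sqrt T\,\Phi$. The second instance satisfies the corresponding bound with the same $G_t$.

The function $\pi_{t,k^*}$ is the same in both instances. Its integral is $1-\phi_t$ under $p_t$ and at most $\phi'_t$ under $p'_t$. Hence $1-\phi_t-\phi'_t\le\mathrm{TV}(p_t,p'_t)$. Summing over $t<T$ yields
$$T\le(1+2B\sqrt T)(\Phi+\Phi').$$
Finally, $R_T\ge\Delta\Phi$ and $R'_T\ge\Delta\Phi'$. ■

*Proposition 8:* On a binding instance, every safe family of policies, with or without memory, has $\liminf R_T/\ln T>0$.

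*Proof:* Let $\beta\in(0,1)$ be the least probability, over the arms, of a penalty of at least $C_0+3$. Put $n=\lfloor c\ln T/(2\ln(1/\beta))\rfloor$, with $c$ as in Definition 2. Given any history, the last $n$ increments of $S$ are all at least 3 with probability at least $\beta^n\ge T^{-c/2}$. Safety therefore forces $\mathbb P\{S_{T-n}>-3n\}\le T^{-c/2}$.

Also $\mathbb P\{S_T-S_{T-n}>2n\}\le e^{-n/2}$. So $S_T\le-n$ with probability tending to one. Since $\mathbb ES_T^+\to0$, identity (8) gives $R_T\ge\lambda n(1-o(1))$. ■

## V. CONCLUSIONS AND FUTURE WORK

A clock and the two running averages suffice to learn a constrained bandit. The optimal regret of safe pure steering has order $\ln T$ when the constraint binds and order $\sqrt T$ when it is slack, and one policy attains both.

Algorithm 1 establishes what is possible and is not meant for implementation. Its guarantees begin only at very large, instance-dependent horizons. Theorems 2 and 7 hold at every horizon.

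Several questions remain. Our policies use the horizon, and the usual doubling argument is unavailable because the averages cannot be reset. We do not know whether the factor $\sqrt{\ln K}$ in Theorem 2 is necessary, or whether pure steering can match the logarithmic coefficient of the best policy with memory.

## REFERENCES

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] O. Avner and S. Mannor. Stochastic bandits with pathwise constraints. In *IEEE CDC-ECC*, 2011.

[4] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[5] S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *COLT*, 2013.

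[6] T. M. Cover. A note on the two-armed bandit problem with finite memory. *Information and Control*, 12:371–377, 1968.

[7] A. Flajolet and P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

[8] R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *NeurIPS*, 2022.

[9] E. C. Elumar, C. Tekin, and O. Yağan. Bandits with anytime knapsacks. arXiv:2501.18560, 2025.

[10] D. Liau, E. Price, Z. Song, and G. Yang. Stochastic multi-armed bandits in constant space. In *AISTATS*, 2018.

[11] D.-J. Ma and A. M. Makowski. A class of steering policies under a recurrence condition. In *IEEE CDC*, 1988.

[12] S. Mannor and N. Shimkin. A geometric approach to multi-criterion reinforcement learning. *Journal of Machine Learning Research*, 5:325–360, 2004.

[13] R. D. Nussbaum. Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters*, 3:243–246, 1983.

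[14] L. Peshkin, N. Meuleau, and L. P. Kaelbling. Learning policies with external memory. In *ICML*, 1999.

[15] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6:131–147, 1968.
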